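\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}

\title{A short proof of the mean-field limit for spatially extended
networks with multi-scale connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place $N$ neurons independently, with a common density, in a compact
subset of $\R^d$. Couple each of them, with delays, to its $v$ nearest
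neighbours and, with probability $\beta$, to every other neuron. Assume
Lipschitz coefficients, a bounded interaction, additive noise, and
independent initial data that are $\frac12$-H\"older in mean in space and
time. Touboul's theorem states that on a bounded time interval the mean
distance from a neuron to its McKean--Vlasov limit is
$O\big((v/N)^{1/(2d)}+v^{-1/2}+(N\beta)^{-1/2}\big)$. We give a short,
self-contained proof. It consists of one fixed point for a deterministic
function, one geometric count, two variance computations and a pathwise
Gronwall inequality for the sum of the errors. When the bound tends to
zero, the law of a neuron given the network converges in probability, and
almost surely along subsequences. In a complement we show that almost sure
convergence along the whole sequence holds if also $N\beta/\log N\to\infty$,
and can fail without this condition.
\end{abstract}

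\hrule
\tableofcontents
\medskip
\hrule
\bigskip

This paper gives a short proof of a limit theorem of Touboul \cite{T} for
networks of noisy neurons coupled at two scales. The model is meant to
reflect the wiring of the cortex. A neuron receives input from its $v$
nearest neighbours (the \emph{micro-circuit}) and from a random fraction
$\beta$ of the whole population (the \emph{macro-circuit}), with delays that
grow with distance. Both circuits are sparse: in \cite{T}, $v=o(N)$,
$\beta\to0$ and $\beta v\to\infty$. For Lipschitz coefficients, a bounded
interaction and regular, independent initial data, the theorem says that each
neuron stays within mean distance $O(\eps_N)$ of the solution of a non-local
McKean--Vlasov equation, where
\begin{equation}\label{eq:rate}
\eps_N=\sqrt{\Big(\frac vN\Big)^{1/d}+\frac1v}+\frac1{\sqrt{N\beta}} .
\end{equation}

The theorem followed work on fully connected neural fields \cite{T0} and on
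lattice models with neighbourhoods of size proportional to $N$ \cite{LS}.
Sparse networks have since been studied in several settings. Bhamidi,
Budhiraja and Wu \cite{BBW} obtained the rate $(N\beta)^{-1/2}$ on random
graphs with independent edges and additive noise. Almost sure results for
degrees much larger than $\log N$ are in \cite{DGL,L}, and deterministic
weights with bounded row and column sums are treated in \cite{JPS}. Mehri,
Scheutzow, Stannat and Zangeneh \cite{MSSZ} allow delays, jumps and monotone
coefficients. As far as we know, none of these results covers the
combination of the two circuits with delays, and the argument of \cite{T} is
the only one that has been given for this model.

That argument has four parts. It constructs the limit by a Picard iteration,
in two norms, on processes that are not measurable in the space variable. It
estimates the radius of a micro-circuit probabilistically, from bounds on the
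density of neurons. It proves a Chernoff--Hoeffding estimate for neurons with
too many links. It then splits the error into five terms. We keep its
coupling, which is the classical one \cite{Sz}, and its two variance
computations. The rest is replaced by three observations.
\begin{itemize}
\item A neuron feels the limit only through the deterministic function
$B(r,t,x)=\E\, b(x,\bar X_t(r))$, where $b$ is the interaction. We take $B$
as the unknown. A single inequality gives its existence, its uniqueness and
its regularity in space.
\item No point lies in more than a constant times $v$ of the balls spanned
by the micro-circuits. Evaluated at a neuron, this bounds the number of
circuits that contain it. Integrated over space, it bounds their mean radius.
No probability is involved.
\item When the errors of all neurons are added, each error is weighted by the
degree of its own neuron. Since $b$ is bounded, the errors can be cut off at
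$1$ in the interaction, so an excess of degree costs only an additive term.
Gronwall's lemma then applies path by path with a deterministic constant,
and no tail estimate is needed.
\end{itemize}

These observations have precedents. Solving equations with additive noise
path by path goes back to Tanaka \cite{Ta}; see also \cite{CDFM}. A common
Brownian motion for all sites is used in \cite{T} to compare laws, and in
\cite{MSSZ} to construct the limit. The geometric count is Stone's cone
argument \cite{St}, and volume bounds on neighbour distances are standard in
statistics \cite{BD}. Passing from rows to columns by symmetry is done in
\cite{BBW}, where it is followed by the Cauchy--Schwarz inequality and moment
bounds in place of our cut-off. Our contribution is to combine them into a
short proof of the whole theorem.

The theorem of \cite{T} also asserts convergence for almost every
configuration of the network. The remark that follows it there explains that
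this is meant along subsequences, and Theorem~\ref{thm:main} contains that
statement. Proposition~\ref{prop:as}, which the main proof does not use,
deals with the whole sequence.

Section~\ref{sec:model} sets up the network and proves the geometric count.
Section~\ref{sec:mfe} solves the limit equation.
Section~\ref{sec:limit} proves convergence.

\section{The model and the network equations}\label{sec:model}

Let $\Gamma\subset\R^d$ be compact and let $\lambda$ be a probability measure
on $\Gamma$ that has a density. The positions $r_1,r_2,\dots$ are independent
with law $\lambda$. For each $N\ge2$ we are given an integer
$v=v(N)\in[1,N-1]$, a number $\beta=\beta(N)\in(0,1]$, and independent
Bernoulli$(\beta)$ variables $\chi_{ij}$, $1\le i,j\le N$, independent of the
positions. The positions and the $\chi_{ij}$ form the \emph{configuration}.
Almost surely the positions are distinct and no two of them are equidistant
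from a third. We discard the exceptional event.

Let $\V(i)\subset\{1,\dots,N\}$ be the set of the $v$ nearest neighbours of
$i$, and let $R_i=\max_{j\in\V(i)}|r_j-r_i|$. The proofs are the same whether
or not neurons count as their own neighbours.

\begin{proposition}\label{prop:geom}
There is a constant $\kappa=\kappa(d)$ such that, for every configuration,
\begin{equation}\label{eq:geom}
\max_j\#\{i: j\in\V(i)\}\le\kappa v,
\qquad
\frac1N\sum_{i=1}^N\sqrt{R_i}\le
\sqrt{2\diam\Gamma}\,\Big(\frac{\kappa v}{N}\Big)^{1/(2d)} .
\end{equation}
\end{proposition}

\begin{proof}
Let $D_i$ be the closed ball with centre $r_i$ and radius $R_i$. We claim
that every $x\in\R^d$ lies in at most $\kappa v$ of these balls. Split
$\R^d\setminus\{0\}$ into $\kappa_0=\kappa_0(d)$ cones, in each of which any
two vectors make an angle less than $\pi/3$. If $y,z$ lie in one cone and
$|z|\le|y|$, then $|y-z|^2<|y|^2+|z|^2-|y||z|\le|y|^2$. Fix a cone and
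consider the indices $k$ such that $x\in D_k$ and $r_k-x$ is in the cone. If
there are any, let $i$ be one with $r_i$ farthest from $x$. Every other such
$k$ satisfies $|r_k-r_i|<|r_i-x|\le R_i$, so it belongs to $\V(i)$. Each cone
therefore contributes at most $v+1$ indices. At most one index has $r_k=x$,
so the claim holds with $\kappa=3\kappa_0$.

Taking $x=r_j$ gives the first bound. All the $D_i$ lie in one ball of radius
$2\diam\Gamma$, so integrating the claim over $x$ gives
$\sum_iR_i^d\le\kappa v\,(2\diam\Gamma)^d$. Jensen's inequality gives the
second bound.\footnote{The proof also works on a flat torus, with other
constants: represent each $r_k$ by a lift nearest to $x$.}
\end{proof}

We turn to the dynamics, on a fixed interval $[0,T]$. The delays are
$\tau(r,r')=\tau_0+|r-r'|/c$, with $\tau_0\ge0$ and $c>0$. Write
$\tau_{ij}=\tau(r_i,r_j)$ and $\tau=\max_{r,r'}\tau(r,r')$. For a path $y$ in
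$\R^q$, put $\|y\|_t=\sup_{-\tau\le s\le t}|y_s|$. Let $\bar J\in\R$. We make
the following assumptions.
\begin{itemize}
\item[(A1)] The functions $f:\Gamma\times[0,T]\times\R^q\to\R^q$,
$\sigma:\Gamma\to\R^{q\times m}$ and $J:\Gamma^2\to\R$ are Lipschitz.
\item[(A2)] The function $b:\R^q\times\R^q\to\R^q$ is bounded and Lipschitz.
\item[(A3)] The initial laws are those of continuous processes $\zeta(r)$,
$r\in\Gamma$, indexed by $[-\tau,0]$ and defined on one probability space,
such that for some $C_0$
\[
\E\|\zeta(r)\|_0\le C_0,\quad
\E|\zeta_t(r)-\zeta_s(r)|\le C_0\sqrt{|t-s|},\quad
\E\|\zeta(r)-\zeta(r')\|_0\le C_0\sqrt{|r-r'|}.
\]
\end{itemize}
These follow from the hypotheses of \cite{T}. In particular, (A3) holds for
the coupled version of an initial condition in the class
$\mathcal Z_0^\star\cap\mathcal Z_0^2$ used there. By (A1) and (A2) we can fix
$L$ such that $f$ is $L$-Lipschitz and
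\begin{equation}\label{eq:cut}
|b(x,y)-b(x',y')|\le L\big(1\wedge|x-x'|+1\wedge|y-y'|\big).
\end{equation}
The letter $C$ denotes constants that depend only on the dimensions,
$\diam\Gamma$, $T$, $\tau_0$, $c$, $\bar J$ and the bounds and Lipschitz
constants in (A1)--(A3). They never depend on $N$, $v$, $\beta$ or $\lambda$.

Given the configuration, take initial paths $\zeta^i$ with the law of
$\zeta(r_i)$ and $m$-dimensional Brownian motions $W^i$, all independent. We
write $\E$ for the expectation with the configuration frozen, $\Ec$ for the
average over configurations, and $\EE=\Ec\E$. Define the \emph{inputs} and
the weights by
\[
\eta^i_t=\zeta^i_{t\wedge0}+\sigma(r_i)W^i_{t\vee0},
\qquad
A_{ij}=\frac{\bar J}{v}\mathbf 1_{\{j\in\V(i)\}}
+\frac{J(r_i,r_j)}{N\beta}\chi_{ij}.
\]
Under $\EE$ the pairs $(r_i,\eta^i)$ are i.i.d.\ and independent of the
$\chi_{ij}$. In integral form, the network equations of \cite{T} read
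\begin{equation}\label{eq:net}
X^i_t=\eta^i_t+\int_0^{t\vee0}\Big(f(r_i,s,X^i_s)
+\sum_{j=1}^NA_{ij}\,b(X^i_s,X^j_{s-\tau_{ij}})\Big)ds,
\qquad -\tau\le t\le T .
\end{equation}
For fixed inputs this is a finite system of delay equations with Lipschitz
coefficients. Picard iteration gives a unique continuous solution, which is a
non-anticipating Borel function of the data.

The same is true of an equation $y_t=\eta_t+\int_0^{t\vee0}F(s,y_s)\,ds$ in
which $F$ is Borel, $K$-Lipschitz in its second argument, and
$|F(s,0)|\le K$. If $y'$ solves a second such equation with data
$(\eta',F')$, Gronwall's lemma gives, for $0\le t\le T$,
\begin{equation}\label{eq:ode}
\|y\|_T\le e^{KT}(\|\eta\|_T+KT),\qquad
\|y-y'\|_t\le e^{KT}\Big(\|\eta-\eta'\|_t
+\int_0^t\sup_x|F-F'|(s,x)\,ds\Big).
\end{equation}

\section{Solving the mean-field equation}\label{sec:mfe}

For a bounded Borel function $B:\Gamma\times[-\tau,T]\times\R^q\to\R^q$, set
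\[
F_B(r,t,x)=f(r,t,x)+\bar J\,B(r,t-\tau_0,x)
+\int_\Gamma J(r,u)\,B\big(u,t-\tau(r,u),x\big)\,\lambda(du).
\]
At each site $r$, let $\eta(r)$ be an input with the law of
$t\mapsto\zeta_{t\wedge0}(r)+\sigma(r)W_{t\vee0}$, where $W$ is a Brownian
motion independent of $\zeta$. The mean-field equation of \cite{T} is
\begin{equation}\label{eq:mfe}
\bar X_t(r)=\eta_t(r)+\int_0^{t\vee0}F_B\big(r,s,\bar X_s(r)\big)\,ds,
\qquad
B(r,t,x)=\E\,b\big(x,\bar X_t(r)\big).
\end{equation}
A \emph{solution} is a family of continuous processes for which $B$ is Borel
and \eqref{eq:mfe} holds almost surely for each $r$. In \cite{T} the inputs at
distinct sites are independent. We allow any joint law.

\begin{theorem}\label{thm:mfe}
Under \textup{(A1)--(A3)}, equation \eqref{eq:mfe} has a unique solution. The
function $B$ and the law $\nu(r)$ of $\bar X(r)$ do not depend on the joint
law of the inputs, and
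\begin{equation}\label{eq:holder}
|B(r,t,x)-B(r',t',x)|\le C\big(\sqrt{|r-r'|}+\sqrt{|t-t'|}\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\Sc$ be the set of Borel functions $B$ that are bounded by
$\|b\|_\infty$ and $L$-Lipschitz in $x$. For $B\in\Sc$, the bounds
\eqref{eq:ode} apply to the drift $F_B(r,\cdot,\cdot)$, with $K$ independent
of $B$ and $r$. Let $Y^B(r)$ be the solution with this drift and input
$\eta(r)$, and put
\[
\Psi B(r,t,x)=\E\,b\big(x,Y^B_t(r)\big).
\]
This involves the law of one input at a time. To study $\Psi$ we may therefore
use the family $\zeta$ of (A3) and the same $W$ at every site, so that
\begin{equation}\label{eq:input}
\E\|\eta(r)\|_T\le C,\quad
\E|\eta_t(r)-\eta_s(r)|\le C\sqrt{|t-s|},\quad
\E\|\eta(r)-\eta(r')\|_T\le C\sqrt{|r-r'|}.
\end{equation}
The law of $\eta(r)$ is continuous in $r$, and $Y^B(r)$ is a Borel function of
$(r,\eta(r))$. Hence $\Psi B$ is Borel, and $\Psi B\in\Sc$. The solutions of
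\eqref{eq:mfe} are exactly the families $Y^B$ with $B\in\Sc$ and $\Psi B=B$.

By \eqref{eq:ode} and \eqref{eq:input},
\[
\E|Y^B_t(r)-Y^B_s(r)|\le C\sqrt{|t-s|}+K|t-s|\big(1+\E\|Y^B(r)\|_T\big)
\le C\sqrt{|t-s|}.
\]
So there is an $H$ such that $\Psi$ maps $\Sc$ into the set $\Sc_H$ of
$B\in\Sc$ satisfying $|B(r,t,x)-B(r,s,x)|\le H\sqrt{|t-s|}$. This set is
complete for the uniform norm.

Fix $h\in[0,\diam\Gamma]$. For $B,B'\in\Sc_H$ and $0\le t\le T$, let
\[
\omega_t(B,B')=\sup\big\{|B(r,s,x)-B'(r',s,x)|:\ |r-r'|\le h,\
-\tau\le s\le t,\ x\in\R^q\big\}.
\]
If $|r-r'|\le h$, then
\[
|F_B(r,t,x)-F_{B'}(r',t,x)|\le C\big(\sqrt h+\omega_t(B,B')\big).
\]
Indeed, moving $r$ to $r'$ costs $Ch$ in $f$ and $J$, and $CH\sqrt{h/c}$ in
the delay, and the remaining differences of $B$ and $B'$ are at most
$\omega_t(B,B')$. Inserting this in \eqref{eq:ode} and taking expectations,
we get
\begin{equation}\label{eq:key}
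\omega_t(\Psi B,\Psi B')
\le L\sup_{|r-r'|\le h}\E\|Y^B(r)-Y^{B'}(r')\|_t
\le C\Big(\sqrt h+\int_0^t\omega_s(B,B')\,ds\Big).
\end{equation}
With $h=0$, iterating \eqref{eq:key} shows that $\Psi^n$ is
$(CT)^n/n!$-Lipschitz on $\Sc_H$. So $\Psi$ has exactly one fixed point $B$.
With $B'=B$ equal to this fixed point, \eqref{eq:key} and Gronwall's lemma
give $\omega_T(B,B)\le C\sqrt h$. Together with $B\in\Sc_H$, this is
\eqref{eq:holder}.
\end{proof}

\begin{remark}
This is also the solution in the sense of \cite{T}. Each $\bar X(r)$ is a
non-anticipating function of $\eta(r)$, so independent inputs give independent
processes. By \eqref{eq:ode}, $\bar X(r)$ is square integrable when $\eta(r)$
is. Its regularity in time was shown in the proof, and the second inequality
in \eqref{eq:key} gives a version with
$\E\|\bar X(r)-\bar X(r')\|_T\le C\sqrt{|r-r'|}$.
\end{remark}

\section{Convergence and propagation of chaos}\label{sec:limit}

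From now on (A1)--(A3) are in force and $B$ is the function given by
Theorem~\ref{thm:mfe}.

\subsection{Coupling the network with its limit}

Let $\bar X^i$ be the solution of
\[
\bar X^i_t=\eta^i_t+\int_0^{t\vee0}F_B(r_i,s,\bar X^i_s)\,ds .
\]
This is the mean-field process at $r_i$ with the noise and the initial path of
neuron $i$, written $\bar X^i(r_i)$ in \cite{T}. It is a Borel function of
$(r_i,\eta^i)$. Given the configuration, the $\bar X^i$ are independent with
laws $\nu(r_i)$.

Fix $t\in[0,T]$ and abbreviate
\[
b_{ij}=b(\bar X^i_t,\bar X^j_{t-\tau_{ij}}),\qquad
B_i(u)=B\big(u,t-\tau(r_i,u),\bar X^i_t\big).
\]
For $j\ne i$, the mean of $b_{ij}$ given the configuration and $\eta^i$ is
$B_i(r_j)$. By \eqref{eq:holder},
\begin{equation}\label{eq:Bi}
|B_i(u)|\le\|b\|_\infty,\qquad |B_i(u)-B_i(u')|\le C\sqrt{|u-u'|}.
\end{equation}
The drift of \eqref{eq:net}, evaluated on $(\bar X^j)_j$, exceeds the drift of
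$\bar X^i$ by $\rho^i_t=\bar J\rho^{i,\rm mic}_t+\rho^{i,\rm mac}_t$, where
\[
\rho^{i,\rm mic}_t=\frac1v\sum_{j\in\V(i)}b_{ij}-B_i(r_i),\qquad
\rho^{i,\rm mac}_t=\frac1{N\beta}\sum_{j=1}^N\chi_{ij}J(r_i,r_j)b_{ij}
-\int_\Gamma J(r_i,u)B_i(u)\,\lambda(du).
\]
We bound both terms by orthogonality. Suppose that $U_i$ is
$\mathcal G$-measurable and that the $U_j$, $j\ne i$, are conditionally
independent and centred given $\mathcal G$, all being square integrable. Then
all cross moments vanish, including those that involve $U_i$, so
\begin{equation}\label{eq:orth}
\Big\|\sum_jU_j\Big\|_{L^1}\le\Big(\sum_j\|U_j\|_{L^2}^2\Big)^{1/2}.
\end{equation}

\subsection{Averaging over the micro-circuit}

\begin{lemma}\label{lem:mic}
For every configuration, $\E|\rho^{i,\rm mic}_t|\le C\big(v^{-1/2}+\sqrt{R_i}\big)$.
\end{lemma}

\begin{proof}
Write
\[
\rho^{i,\rm mic}_t=\frac1v\sum_{j\in\V(i)}\big(b_{ij}-B_i(r_j)\big)
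+\frac1v\sum_{j\in\V(i)}\big(B_i(r_j)-B_i(r_i)\big).
\]
By \eqref{eq:orth} under $\E$, with $\mathcal G=\sigma(\eta^i)$, the first term
has mean norm at most $2\|b\|_\infty v^{-1/2}$. By \eqref{eq:Bi}, the second is
at most $C\sqrt{R_i}$.
\end{proof}

\subsection{Averaging over the macro-circuit}

\begin{lemma}\label{lem:mac}
We have $\EE|\rho^{i,\rm mac}_t|\le C(N\beta)^{-1/2}$.
\end{lemma}

\begin{proof}
We have $\rho^{i,\rm mac}_t=N^{-1}\sum_jU_j$, where
\[
U_j=\beta^{-1}\chi_{ij}J(r_i,r_j)b_{ij}-\int_\Gamma J(r_i,u)B_i(u)\,\lambda(du),
\qquad \EE|U_j|^2\le C/\beta .
\]
Let $\mathcal G=\sigma(r_i,\eta^i,\chi_{ii})$. The triples
$(r_j,\eta^j,\chi_{ij})$, $j\ne i$, are independent of each other and of
$\mathcal G$. Averaging over $\eta^j$, then $\chi_{ij}$, then $r_j$ shows that
$\EE[U_j\mid\mathcal G]=0$ for $j\ne i$. Now apply \eqref{eq:orth} under $\EE$.
\end{proof}

\subsection{The convergence theorem}

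\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let $\eps_N$ be given by \eqref{eq:rate}. For
all $N\ge2$, $1\le v<N$ and $0<\beta\le1$,
\begin{equation}\label{eq:main}
\max_{1\le i\le N}\Ec\,\E\Big[\sup_{-\tau\le t\le T}|X^i_t-\bar X^i_t|\Big]
\le C\eps_N .
\end{equation}
If $\eps_N\to0$, then for each fixed $i$ the law of $X^i$ given the
configuration converges to $\nu(r_i)$, in the $1$-Wasserstein distance on
path space. The convergence holds in probability as $N\to\infty$, and for
almost every configuration along any subsequence $(N_k)$ with
$\sum_k\eps_{N_k}<\infty$.
\end{theorem}

In the regime of \cite{T} we have $v\to\infty$, $v/N\to0$ and
$N\beta\to\infty$, so $\eps_N\to0$.

\begin{proof}
Let $\Delta_i(t)=\|X^i-\bar X^i\|_t$ and $\tilde\Delta_i=1\wedge\Delta_i$. The
inputs cancel in $X^i-\bar X^i$, and the delays are non-negative. So
\eqref{eq:cut} gives
\begin{equation}\label{eq:one}
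\Delta_i(t)\le\int_0^t\Big(L\Delta_i(s)
+L\sum_j|A_{ij}|\big(\tilde\Delta_i(s)+\tilde\Delta_j(s)\big)
+|\rho^i_s|\Big)ds .
\end{equation}
We sum over $i$. Put $S_i=(N\beta)^{-1}\sum_j(\chi_{ij}+\chi_{ji})$. By the
first bound in \eqref{eq:geom},
\[
\sum_{i,j}|A_{ij}|(\tilde\Delta_i+\tilde\Delta_j)
=\sum_i\tilde\Delta_i\sum_j\big(|A_{ij}|+|A_{ji}|\big)
\le\sum_i\big((1+\kappa)|\bar J|+\|J\|_\infty S_i\big)\tilde\Delta_i .
\]
Since $\tilde\Delta_i\le1$, we have $S_i\tilde\Delta_i\le2\Delta_i+|S_i-2|$.
Gronwall's lemma for the continuous function $\sum_i\Delta_i$ now gives, path
by path and with a deterministic constant,
\begin{equation}\label{eq:sum}
\frac1N\sum_i\Delta_i(T)\le
\frac CN\sum_i\Big(|S_i-2|+\int_0^T|\rho^i_s|\,ds\Big).
\end{equation}
The variable $N\beta S_i$ is a sum of two binomial variables, each with mean
$N\beta$ and variance at most $N\beta$. Hence
$\Ec|S_i-2|\le2(N\beta)^{-1/2}$. Together with Lemmas~\ref{lem:mic}
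and~\ref{lem:mac} and the second bound in \eqref{eq:geom}, this yields
\[
\frac1N\sum_i\EE\Delta_i(T)\le
C\Big((N\beta)^{-1/2}+v^{-1/2}+(v/N)^{1/(2d)}\Big)\le C\eps_N .
\]
Relabelling the neurons preserves the joint law of the positions, inputs and
links, and permutes the $\Delta_i$. So $\EE\Delta_i(T)$ does not depend on
$i$, and \eqref{eq:main} follows.

The Wasserstein distance in the statement is at most $\E\Delta_i(T)$, whose
average over configurations is at most $C\eps_N$. This gives convergence in
probability. If $\sum_k\eps_{N_k}<\infty$, the sum of these distances along
$(N_k)$ has finite mean, so its terms tend to zero almost surely.
\end{proof}

\begin{corollary}[Propagation of chaos]\label{cor:chaos}
Assume \textup{(A1)--(A3)} and let $i_1,\dots,i_l\le N$ be distinct. The
$1$-Wasserstein distance between the law of $(X^{i_1},\dots,X^{i_l})$ given the
configuration and $\nu(r_{i_1})\otimes\dots\otimes\nu(r_{i_l})$ has mean at most
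$Cl\eps_N$. If $\eps_N\to0$, it tends to zero in both senses of
Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Given the configuration, $(\bar X^{i_1},\dots,\bar X^{i_l})$ has the product
law. So the distance is at most $\sum_k\E\Delta_{i_k}(T)$.
\end{proof}

\subsection{A complement: almost sure convergence along the whole sequence}

The proof of the main theorem is complete. It remains to say when the passage
to a subsequence can be avoided. Part (a) below uses the maximum over neurons,
as in \cite{DGL,L}, and a finite partition of $\Gamma$, as in \cite{MSSZ}.

\begin{proposition}\label{prop:as}
\textup{(a)} Assume \textup{(A1)--(A3)}, $\eps_N\to0$ and
$N\beta/\log N\to\infty$. Then $\max_{i\le N}\E\|X^i-\bar X^i\|_T\to0$ for
almost every configuration, whatever the joint law of the links for different
values of $N$.

\textup{(b)} There is an example satisfying \textup{(A1)--(A3)}, with $v=o(N)$,
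$\beta\to0$, $\beta v\to\infty$ and links drawn independently for each $N$, in
which almost surely the law of $X^1$ given the configuration does not converge
to $\nu(r_1)$.
\end{proposition}

\begin{proof}
(a) Fix $h>0$ and a finite partition of $\Gamma$ into Borel cells $Q$ of
diameter at most $h$. Let $\mu_i=(N\beta)^{-1}\sum_j\chi_{ij}\delta_{r_j}$.
Bernstein's inequality says that a binomial variable with mean at most $M$
deviates from its mean by more than $\theta M$ with probability at most
$2e^{-\theta^2M/3}$, for $0<\theta\le1$. Apply it to $N\beta\mu_i(Q)$, which is
binomial with parameters $N$ and $\beta\lambda(Q)$, taking $M=N\beta$. A union
bound and the Borel--Cantelli lemma give, almost surely,
\[
\gamma_N:=\max_{i\le N}\sum_Q|\mu_i(Q)-\lambda(Q)|\longrightarrow0 .
\]
Almost surely, cells of measure zero contain no neuron. By the law of large
numbers and $v=o(N)$, every other cell eventually contains more than $v$
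neurons. So for large $N$ we have $R_i\le h$ and $\mu_i(\Gamma)\le2$ for all
$i\le N$.

Freeze such a configuration. By \eqref{eq:orth}, replacing $b_{ij}$ by
$B_i(r_j)$ in $\rho^{i,\rm mac}_t$ costs at most
$C(\mu_i(\Gamma)/(N\beta))^{1/2}$ in mean. What remains is
$\int J(r_i,u)B_i(u)\,(\mu_i-\lambda)(du)$, which has norm at most
$C(\sqrt h+\gamma_N)$ by \eqref{eq:Bi}. With Lemma~\ref{lem:mic} we obtain
\[
\limsup_{N\to\infty}\ \max_i\ \sup_t\ \E|\rho^i_t|\le C\sqrt h .
\]
For large $N$, all row sums $\sum_j|A_{ij}|$ are at most
$|\bar J|+2\|J\|_\infty$. The $\rho^i$ are then bounded, and so are the
$\Delta_i$ by \eqref{eq:one}. Take $\E$ and then the maximum over $i$ in
\eqref{eq:one}. Gronwall's lemma gives
$\limsup_N\max_i\E\Delta_i(T)\le C\sqrt h$. Let $h\to0$ along a sequence.

(b) Take $q=1$, $b\equiv1$, $J\equiv1$, and let $f$, $\sigma$, $\zeta$ and
$\bar J$ vanish. For $t\ge0$ we have $\bar X_t(r)=t$ and
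$X^1_t=t\,(N\beta)^{-1}\sum_j\chi_{1j}$. For $N\ge3$, let $\beta=(\log N)/(2N)$
and $v=\lfloor N/\sqrt{\log N}\rfloor$, so that $\beta v\to\infty$. The
probability that all the $\chi_{1j}$ vanish is $(1-\beta)^N\sim N^{-1/2}$, which
is not summable. By the second Borel--Cantelli lemma, almost surely
$X^1\equiv0$ for infinitely many $N$.
\end{proof}

\section{Discussion}

Summing the errors also settles a delicate point. The errors $\Delta_j$ depend
on the same random graph as the weights $A_{ij}$. A bound on the sum of row $i$
therefore does not by itself bound $\EE\sum_j|A_{ij}|\Delta_j$ by a multiple of
$\max_k\EE\Delta_k$. The estimates of the interaction terms in \cite{T} take
this step, and we did not find a justification for it there. Inequality
\eqref{eq:sum} avoids it, because the random degrees appear only in an additive
term.

The proof uses less than \cite{T} assumes. It needs no regularity of $\Gamma$,
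no upper or lower bound on the density of $\lambda$, only first moments of the
initial data, and no relation between $v$ and $\beta$. The bound
\eqref{eq:main} holds for every $N$, with a constant independent of $\lambda$.

The proof does rely on additive noise, which cancels in $X^i-\bar X^i$, and on
the boundedness of $b$, which gives the cut-off in \eqref{eq:cut}. The constant
grows with $T$. We have not treated drifts that are only locally Lipschitz, and
we make no claim that the rate $\eps_N$ is optimal.

\end{document}
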